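# The Price of Polynomial Time under User Differential Privacy: Conditionally Tight Radii for Maximum Frequency and k-Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Shifted Inverse mechanism of Fang, Dong, and Yi releases any monotonic function with range $\{0,\dots,D\}$ under user differential privacy. It is down neighborhood optimal with radius $O(\tau)$, where $\tau=\Theta(\frac1\varepsilon\log D)$, but it takes super-polynomial time. Its polynomial-time versions lose a factor $\ell$ for $k$-selection when tuples have up to $\ell$ owners, and have no optimality guarantee for maximum frequency. We determine how far these results can be improved, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

For maximum frequency on $N$ tuples, with $\varepsilon$ and $D$ part of the input, the best worst-case radius in polynomial time is $\Theta(\tau\log N)$. The lower bound holds for $\ell=1$ and every finite optimality ratio, on instances with polynomially small $\varepsilon$. For fixed $\varepsilon$, a nearly matching bound holds unless W[1] has randomized fixed-parameter algorithms. The upper bound holds for all $\ell$. It uses a new polynomial-size linear program that enforces exponentially many knapsack-cover inequalities through a sorting network. For $k$-selection, the best radius is $\Theta(\ell\tau)$ for fixed $\ell\ge3$ and $\Theta(\tau\log N)$ for unrestricted $\ell$.

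**Keywords:** Differential privacy; Down neighborhood optimality; Hardness of approximation; Linear programming

## 1 INTRODUCTION

Under user differential privacy (user-DP), one user may own any number of tuples, and one tuple may have up to $\ell$ owners. Adding a user can then change almost any statistic arbitrarily, so worst-case error says little about a mechanism. *Down neighborhood optimality* [9] is a more informative benchmark. On an instance $V$, the mechanism competes against the best mechanism designed only for the instances obtained from $V$ by deleting data of at most $\rho$ users. It may lose a factor $c$ in error. We call $\rho$ the *radius* and $c$ the *ratio*.

### 1.1 Two Questions about Polynomial Time

Fang, Dong, and Yi [10] showed that every monotonic function admits radius and ratio $O(\tau)$. Their mechanism searches over sets of $O(\tau)$ users, so they also gave polynomial-time versions based on linear programs (LPs). Two of these fall short of the general guarantee.

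- For the *maximum frequency* $F_\infty$, the largest multiplicity of any value, their LP gives privacy but no optimality guarantee. They ask whether optimality is possible in polynomial time.
- For *$k$-selection*, the $k$-th largest value, their radius is $O(\ell\tau)$. They attribute the factor $\ell$ to the polynomial running time, but do not prove it necessary.

Computing the scores of Shifted Inverse is NP-hard [10]. This does not settle either question, since another mechanism need not compute those scores. Indeed, the scores are NP-hard even for counting, where polynomial time achieves radius 1.

### 1.2 Our Results

We prove lower bounds against all polynomial-time mechanisms and show that they are tight. Let $N$ be the number of tuples. The lower bounds hold for every finite ratio, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ unless stated otherwise.

1. **Maximum frequency needs radius $\Omega(\tau\log N)$** (Theorem 4.3). This holds for $\ell=1$, even with $(\varepsilon,1/D)$-DP and an extra additive error of $D^{1/4}$. On the hard instances $N$, $D$ and $1/\varepsilon$ are polynomially related. Efficiency thus raises the radius from $O(\frac1\varepsilon\log N)$ to $\Omega(\frac1\varepsilon\log^2N)$. For fixed $\varepsilon,\eta>0$, radius $(\ln N)^{1-\eta}\ln D$ is impossible unless W[1] has randomized fixed-parameter algorithms.
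2. **Radius $O(\tau\log N)$ is achievable for every $\ell$** (Theorems 5.5 and 5.6). The mechanism is $\varepsilon$-DP and runs in polynomial time. For maximum frequency and $\varepsilon\le\frac12$, its ratio is $O(\log D)$.
3. **The factor $\ell$ for $k$-selection is necessary** (Theorem 4.1). For fixed $k$, $\varepsilon$, $\eta>0$ and $\ell\ge3$, radius $(\ell-1-\eta)\frac1\varepsilon\ln D$ is impossible in time polynomial in $N$ and $\log D$. For unrestricted $\ell$ the lower bound is $\Omega(\tau\log N)$, which our mechanism matches.

**Table 1: The radius of down neighborhood optimality. Lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.**

| Function | Unbounded time [10] | Polynomial time [10] | Best in polynomial time |
|---|---|---|---|
| $F_\infty$, any $\ell\ge1$ | $O(\tau)$ | no guarantee | $\Theta(\tau\log N)$ |
| $k$-selection, fixed $\ell\ge3$ | $O(\tau)$ | $O(\ell\tau)$ | $\Theta(\ell\tau)$ |
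| $k$-selection, unrestricted $\ell$ | $O(\tau)$ | $O(\ell\tau)$ | $\Theta(\tau\log N)$ |

The main difficulty is the upper bound. A greedy algorithm approximates, within $O(\log N)$, the number of users that must be deleted to bring all frequencies below a threshold. For privacy, however, we need an estimate that changes by $O(1)$ between neighbors, and a multiplicative approximation does not ensure this. The exact optimum of a suitable LP does, but the natural LP has exponentially many constraints. We replace it by an LP of polynomial size, whose variables describe local views of a sorting network that counts the surviving tuples.

## 2 RELATED WORK

Linder, Raskhodnikova, Smith, and Steinke [20] extended Shifted Inverse to arbitrary black-box functions. They proved an $\Omega(\frac1\varepsilon\log D)$ locality bound for pure DP, as well as query lower bounds. Query bounds do not constrain the running time for an explicit function such as $F_\infty$. Brown et al. [5] estimate monotone statistics efficiently, with distributional guarantees. Knop and Steinke [18] give an efficient mechanism for distinct count, and Hu, Ding, and Dong [16] approximate the maximum degree under node-DP. To our knowledge, no earlier polynomial-time mechanism is down neighborhood optimal for general maximum frequency.

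The closest hardness result is due to Blocki et al. [4], who used set cover to limit efficient smooth projections onto bounded-degree graphs. That result concerns one method of achieving privacy. Bounds against all efficient mechanisms usually rest on cryptographic [23] or average-case [12] assumptions. Our reductions combine worst-case hardness of approximation with the packing argument [15] and standard additive secret sharing. Georgiev and Hopkins [12] also use group privacy to transfer computational hardness.

The inequalities that we enforce are due to Wolsey [24] and Carr et al. [6], and our rounding is Wolsey's greedy argument. Approximation algorithms such as [3] add these inequalities only until rounding succeeds, so they do not compute the LP optimum that we need. Bazzi et al. [2] and Fiorini, Huynh, and Weltge [11] build extended formulations from monotone circuits and formulas, and Goemans [13] builds one from sorting networks. Our LP draws on these ideas, on Karchmer–Wigderson games [17], and on Sherali–Adams local distributions [22]. The new step is that, in a sorting network, the game can be followed both backward and forward. The two directions give the two terms of the minimum in a knapsack-cover inequality.

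## 3 PRELIMINARIES

### 3.1 User Differential Privacy

We use the model of [10]. An instance $V$ assigns a multiset $V(x)$ of values to each nonempty set $x$ of at most $\ell$ users. The elements of $V(x)$ are *tuples*, and the users in $x$ are their *owners*. Let $|V|$ be the number of tuples and $N=\max\{|V|,2\}$.

Write $V'\preceq V$ if $V'(x)\subseteq V(x)$ for all $x$. If one user, the *witness*, owns all the missing tuples, then $V'$ is a *down neighbor* of $V$ and the two are *neighbors*. Distance $d$ is measured in the neighbor graph. For a set $T$ of users, $V-T$ is obtained by deleting every tuple with an owner in $T$. A function $f$ with range $[D]=\{0,\dots,D\}$ is *monotonic* if $V'\preceq V$ implies $f(V')\le f(V)$. We write $f_k$ for the $k$-th largest value, taken to be 0 if $|V|<k$.

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(V)\in A]\le e^\varepsilon\Pr[M(V')\in A]+\delta$ for all neighbors $V,V'$ and events $A$. It is $\varepsilon$-DP if $\delta=0$. If $d(V,V')\le j$, induction gives
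$$\Pr[M(V)\in A]\le e^{\varepsilon j}\Pr[M(V')\in A]+je^{\varepsilon j}\delta. \tag{1}$$

The $i$-th copy of value $v$ in $V(x)$ has the *name* $(x,v,i)$. We assume that names are encoded as nonnegative integers below $2^b$, for a public $b$. *Polynomial time* means expected time polynomial in $N$, $b$, $1/\varepsilon$ and $\log D$, with $\varepsilon$ rational.

### 3.2 Down Neighborhood Optimality

The *$\rho$-down neighborhood* of $V$ consists of all $\bar V\preceq V$ with $d(V,\bar V)\le\rho$. Define
$$\mathcal L(V,\rho)=\inf_{M'}\ \max_{\bar V}\ \inf\Big\{\xi:\Pr\big[|M'(\bar V)-f(\bar V)|\le\xi\big]\ge\tfrac23\Big\},$$
where $M'$ ranges over $\varepsilon$-DP mechanisms and $\bar V$ over this neighborhood. A mechanism $M$ is *$(\rho,c)$-down neighborhood optimal* if, for every $V$, its error is at most $c\,\mathcal L(V,\rho)$ with probability at least $2/3$. We allow $\rho$ and $c$ to depend on $N$, $D$ and $\varepsilon$.

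**Lemma 3.1.** *Let $f$ be monotonic.*

1. *If $f(V-T)=f(V)$ whenever $|T|\le\rho$, then $\mathcal L(V,\rho)=0$.*
2. *If $V_1,V_2$ lie in the $\rho$-down neighborhood of $V$ and $d(V_1,V_2)\le\frac1{2\varepsilon}$, then $\mathcal L(V,\rho)\ge\frac12|f(V_1)-f(V_2)|$.*

*Proof.* (1) Let $\bar V$ lie in the neighborhood, and let $T$ be the witnesses on a shortest path from $V$ to $\bar V$. Then $V-T\preceq\bar V\preceq V$, so $f(\bar V)=f(V)$. A constant mechanism is therefore exact on the neighborhood.

(2) Otherwise, some $\varepsilon$-DP mechanism puts probability at least $2/3$ on one interval under $V_1$, and at least $2/3$ on a disjoint interval under $V_2$. Then (1) gives $2/3\le e^{1/2}/3$, which is false. ∎

### 3.3 Approximate Shifted Inverse

For a failure probability $\beta$, let $\tau=\lceil\frac2\varepsilon\ln\frac{D+1}\beta\rceil$. Statements about optimality use $\beta=1/3$.

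**Theorem 3.2** ([10], Lemma 4.2 and Section 4.3). *Let $\tilde f(V,j)\in[D]$ be nonincreasing in $j\ge0$, with $\tilde f(V,0)=f(V)$. Suppose that*
$$\tilde f(V,j+1)\le\tilde f(V',j)\le\tilde f(V,j) \tag{2}$$
*for every $j$ and every down neighbor $V'$ of $V$. Then `ApproxShiftedInverse` is $\varepsilon$-DP, and its output lies in $[\tilde f(V,2\tau),f(V)]$ with probability at least $1-\beta$. It takes polynomial time given $\tilde f(V,0),\dots,\tilde f(V,2\tau)$.*

### 3.4 Hitting Set

A hypergraph $H$ with nonempty hyperedges has *size* $n=\sum_{e\in H}|e|$. Let $\mathrm{hs}(H)$ be the least number of vertices that meet every hyperedge. This is set cover with sets and elements exchanged. The *gap-$g$ problem* is to distinguish $\mathrm{hs}(H)\le\kappa$ (YES) from $\mathrm{hs}(H)>g\kappa$ (NO), given $H$ and an integer $1\le\kappa\le n$.

**Theorem 3.3.** *The gap-$g$ problem is*

- *(a) NP-hard for $g=\gamma_0\ln n$, for some absolute constant $\gamma_0>0$* [8, 21];
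- *(b) NP-hard on $\ell$-uniform hypergraphs for $g=\ell-1-\eta$, for all fixed $\ell\ge3$ and $\eta\in(0,1)$* [7];
- *(c) W[1]-hard with parameter $\kappa$ for $g=\ln n/(\ln\ln n)^2$* ([19]; see also [14]).

Taking disjoint copies of $H$ scales $n$, $\kappa$ and $\mathrm{hs}(H)$ by the same factor. In (a) we may therefore assume $\kappa\ge\sqrt n$, by taking $n$ copies and halving $\gamma_0$. In (b) we may assume that $\kappa$ exceeds any given constant. We fix $\gamma=\gamma_0/40$.

## 4 LOWER BOUNDS FOR POLYNOMIAL-TIME MECHANISMS

Both reductions choose a random answer $y$ and encode it in an instance whose users are the vertices of $H$. In the NO case, the answer survives the deletion of any $\rho$ users, so an optimal mechanism must recover it. In the YES case, a small set of users can erase it, so a private mechanism cannot recover it. The reduction never needs to find that set.

The recovery probabilities will be at least $2/3$ and at most $1/4$, respectively. A constant gap remains if we stop after 100 times the expected running time, so repetition gives a bounded-error algorithm. Hypergraphs of bounded size are solved directly.

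### 4.1 k-Selection

**Theorem 4.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $k\ge1$ and $\varepsilon>0$. No polynomial-time $\varepsilon$-DP mechanism for $k$-selection is $(\rho,c)$-down neighborhood optimal with finite $c$ in either of these settings:*

1. *$\ell\ge3$ and $\eta\in(0,1)$ are fixed, and $\rho\le(\ell-1-\eta)\frac1\varepsilon\ln D$;*
2. *$\ell$ is unrestricted, and $\rho\le\frac\gamma\varepsilon\ln N\ln D$.*

*Proof.* Given $(H,\kappa)$, choose an integer $D\in[4e^{\varepsilon\kappa},16e^{\varepsilon\kappa}]$. Then $\frac1\varepsilon\ln D\le\kappa+3/\varepsilon$, so $\log D$ is polynomial in $n$. Draw $y$ uniformly from $\{1,\dots,D\}$. For each hyperedge $e$, let $V_y(e)$ consist of $k$ copies of $y$. Run the mechanism $M$ on $V_y$ and test whether it returns $y$.

In the YES case, deleting a hitting set leaves the empty instance. By (1),
$$\frac1D\sum_{y=1}^D\Pr[M(V_y)=y]\le\frac{e^{\varepsilon\kappa}}D\sum_{y=1}^D\Pr[M(\varnothing)=y]\le\frac14 .$$

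If $\mathrm{hs}(H)>\rho$, then any $\rho$ users miss some hyperedge, whose $k$ copies of $y$ survive their deletion. Lemma 3.1 gives $\mathcal L(V_y,\rho)=0$, so $M$ returns $y$ with probability at least $2/3$.

It remains to check that the NO case implies $\mathrm{hs}(H)>\rho$. In setting 1, use Theorem 3.3(b) with $\eta/2$ and $\kappa\ge6\ell/(\varepsilon\eta)$. Then
$$\rho\le(\ell-1-\eta)\kappa+3\ell/\varepsilon\le(\ell-1-\eta/2)\kappa.$$
In setting 2, use Theorem 3.3(a). For large $n$ we have $N\le kn\le n^2$ and $\frac1\varepsilon\ln D\le2\kappa$, so $\rho\le4\gamma\kappa\ln n\le\gamma_0\kappa\ln n$. ∎

### 4.2 Maximum Frequency

When $\ell=1$, deleting a hitting set leaves the other users' tuples in place, and these could reveal $y$. We prevent this by splitting each frequency into random additive shares.

Let $H$ have size $n\ge468$, and set
$$Q=36n^2,\qquad B=12nQ,\qquad D=B+Q\le n^4.$$
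Use one value for each hyperedge $e$. Each user $u\in e$ is the sole owner of $a_{e,u}\ge0$ copies of that value. Let $\mathcal A_y$ be the set of such instances with $\sum_{u\in e}a_{e,u}=y$ for every $e$.

Draw $y$ uniformly from $\{B+1,\dots,D\}$, and then draw $V$ uniformly from $\mathcal A_y$. This amounts to choosing a uniform composition of $y$ for each hyperedge, which takes polynomial time. We have $F_\infty(V)=y$ and $N\le n^5$.

**Lemma 4.2.** *If $\mathrm{hs}(H)>\rho$, then $\mathcal L(V,\rho)=0$. If $\varepsilon\cdot\mathrm{hs}(H)\le\ln n$, then every $(\varepsilon,1/D)$-DP mechanism $M$ satisfies $\Pr[|M(V)-y|\le n]\le1/4$, where the probability is over $y$, $V$ and $M$.*

*Proof.* If $\mathrm{hs}(H)>\rho$, any $\rho$ users miss some hyperedge, whose value keeps frequency $y$. The first claim follows from Lemma 3.1.

For the second claim, let $T$ be a minimum hitting set, and choose $u_e\in T\cap e$ for each $e$. Define $\Phi_y:\mathcal A_B\to\mathcal A_y$ by increasing each $a_{e,u_e}$ by $y-B$. This map is injective, and $d(W,\Phi_y(W))\le|T|\le n$ for all $W\in\mathcal A_B$. Its image is most of $\mathcal A_y$, because
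$$\frac{|\mathcal A_B|}{|\mathcal A_y|}=\prod_{e\in H}\prod_{j=1}^{|e|-1}\frac{B+j}{y+j}\ge\Big(1-\frac QB\Big)^n\ge\frac{11}{12}.$$

Let $W$ be uniform on $\mathcal A_B$, and put $I_y=[y-n,y+n]$. For fixed $y$, inequality (1) and $e^{\varepsilon|T|}\le n$ give
$$\Pr[M(V)\in I_y]\le\frac1{12}+\Pr[M(\Phi_y(W))\in I_y]\le\frac1{12}+n\Pr[M(W)\in I_y]+\frac{n^2}D .$$
The distribution of $M(W)$ does not depend on $y$, and each real number lies in at most $2n+1\le3n$ of the intervals $I_y$. Averaging over $y$ bounds the probability by $\frac1{12}+\frac{3n^2}Q+\frac{n^2}D\le\frac14$. ∎

**Theorem 4.3.** *Let $M$ be a polynomial-time $(\varepsilon,1/D)$-DP mechanism for $F_\infty$ with $\ell=1$. Suppose that, for every $V$, its error is at most $c\,\mathcal L(V,\rho)+D^{1/4}$ with probability at least $2/3$, where $c$ is finite.*

1. *If $M$ takes $\varepsilon\in(0,\frac12]$ as input and $\rho\le\frac\gamma\varepsilon\ln N\ln D$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*
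2. *If $\varepsilon>0$ and $\eta\in(0,1)$ are fixed and $\rho\le(\ln N)^{1-\eta}\ln D$, then W[1] has bounded-error randomized fixed-parameter algorithms.*

*Proof.* Draw $(y,V)$ as above and test whether $|M(V)-y|\le n$. Since $D^{1/4}\le n$, Lemma 4.2 shows that this distinguishes $\varepsilon\cdot\mathrm{hs}(H)\le\ln n$ from $\mathrm{hs}(H)>\rho$.

(1) Take $(H,\kappa)$ from Theorem 3.3(a) and set $\varepsilon=\lfloor\ln n\rfloor/\kappa$. This is at most $1/2$ for large $n$, since $\kappa\ge\sqrt n$. In the YES case, $\varepsilon\cdot\mathrm{hs}(H)\le\ln n$. In the NO case,
$$\rho\le\frac{20\gamma\ln^2n}{\varepsilon}\le40\gamma\kappa\ln n=\gamma_0\kappa\ln n<\mathrm{hs}(H).$$

(2) Take $(H_0,\kappa)$ of size $n_0$ from Theorem 3.3(c). If $\varepsilon\kappa>\lfloor\ln n_0\rfloor$, then $n_0$ is bounded by a function of $\kappa$, and exhaustive search is a fixed-parameter algorithm. Otherwise, let $H$ consist of $m=\big\lfloor\lfloor\ln n_0\rfloor/(\varepsilon\kappa)\big\rfloor$ disjoint copies of $H_0$. For large $n_0$, its size satisfies $n\le n_0^2$, so $\rho\le80(\ln n_0)^{2-\eta}$.

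In the YES case, $\varepsilon\cdot\mathrm{hs}(H)\le\varepsilon m\kappa\le\ln n$. In the NO case, $m\kappa\ge\ln n_0/(4\varepsilon)$ gives
$$\mathrm{hs}(H)>\frac{\ln^2n_0}{4\varepsilon(\ln\ln n_0)^2},$$
which exceeds $\rho$ for large $n_0$. ∎

*Remark.* NP-hardness should not be expected in part 2. For fixed $\varepsilon$ and $D=N^{O(1)}$, the exact mechanism of [10] achieves radius $O(\tau)$ in quasi-polynomial time.

## 5 A MATCHING MECHANISM

A *quota* $\Gamma$ consists of an integer $q\ge0$ and a family of disjoint sets of values, called *groups*. An instance *meets* $\Gamma$ if it has at most $q$ tuples in each group. For both of our functions, $f(V)\le y$ holds exactly when $V$ meets a public quota $\Gamma_y$:

- For $F_\infty$, each value is its own group, and $q=y$.
- For $f_k$, the values above $y$ form the only group, and $q=k-1$.

We seek a low-sensitivity estimate of how many users must be deleted to meet a quota. The LP of [10] for $F_\infty$ is too weak for this. Suppose that each of $n$ users owns $n$ copies of a value that nobody else has. Then $\mathcal L(V,\rho)=0$ for all $\rho<n$. Yet that LP lowers every frequency by $j\le n$ at cost $j$, by deleting a $j/n$ fraction of each user.

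The standard remedy is to cap the credit given to any one user. For a set $X$ of $q+r$ tuples in one group, let $d_u(X)$ count those owned by $u$. The *knapsack-cover inequality* for deletion weights $w_u$ is
$$\sum_uw_u\min\{r,d_u(X)\}\ge r. \tag{3}$$
There are exponentially many such inequalities. Already for $\ell=2$, finding a violated one with $r=1$ means finding $q+1$ edges that span a light set of vertices, which includes the clique problem. We therefore derive (3) from a polynomial number of other constraints.

### 5.1 Local Distributions on a Sorting Network

For every $m$, a sorting network with $m$ channels and $h=O(\log m)$ layers can be constructed in polynomial time [1]. Fix one for each $m$. Each channel carries one *wire* at each level $0,\dots,h$. Layer $i$ partitions the channels into *gates* of size one or two, with input wires at level $i-1$ and output wires at level $i$. A gate of size one copies its bit. A gate of size two outputs the OR and the AND of its bits, on designated wires. If the input has $j$ ones, then level $h$ has ones on exactly the first $j$ channels.

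A *path* is a nonempty sequence of wires at consecutive levels, in which each consecutive pair is an input and an output of one gate. It is *full* if it runs from level $0$ to level $h$. Its *scope* consists of its own wires and all wires of the gates it passes through.

A 0/1 labeling of a scope is *legal* if it obeys every gate whose wires all lie in the scope, and gives 0 to every level-$h$ wire of the scope outside the first $q$ channels.

**Definition 1.** A *local distribution* $\mu$ of mass $\lambda\ge0$ assigns to each scope $S$ a nonnegative measure $\mu_S$ of total mass $\lambda$ on the legal labelings of $S$. Whenever $S'\subseteq S$ are scopes, $\mu_{S'}$ must be the marginal of $\mu_S$. We write $\mu(P,\alpha)$ for the mass of the labeling $\alpha$ on the scope of the path $P$.

There are at most $m(h+1)2^{h+1}$ paths, and a scope has at most $4h+1$ wires. Local distributions are therefore described by $m^{O(1)}$ variables and linear constraints. They are closed under addition. For a set $Y$ of at most $q$ channels, running the network on the indicator of $Y$ gives a local distribution $\mu^Y$ of mass 1, made of point masses.

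**Lemma 5.1.** *Let $X$ be a set of $q+r$ channels, with $r\ge1$. For each $a\in X$ there is a set $\Pi_a$ of pairs $(P,\alpha)$, where $P$ is a full path starting on channel $a$ and $\alpha$ is a legal labeling of its scope that gives its first wire 0, with the following property. For every local distribution $\mu$ of mass $\lambda$, the sums $\mu(\Pi_a)=\sum_{(P,\alpha)\in\Pi_a}\mu(P,\alpha)$ satisfy*
$$\sum_{a\in X}\mu(\Pi_a)=r\lambda\qquad\text{and}\qquad\mu(\Pi_a)\le\lambda\quad\text{for all }a\in X.$$

*Proof.* Let $\chi$ give the wire values when the input is the indicator of $X$. Under a labeling $\alpha$, call a wire *open* if it has value 1 in $\chi$ and 0 in $\alpha$.

Consider a gate and a labeling $\alpha$ of its wires that obeys it. Suppose its inputs contain $j$ ones in $\chi$ and $j'$ ones in $\alpha$. Both outputs are sorted, so exactly $\max\{j-j',0\}$ output wires are open. At least that many input wires are open. For each gate and each such labeling, fix an injection from the open outputs to the open inputs.

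Say that $\alpha$ *traces* $P$ if all wires of $P$ are open and, at every gate that $P$ passes through, the injection maps the output wire of $P$ to its input wire. This depends only on the restriction of $\alpha$ to the scope of $P$. Let $\pi(P)$ be the total mass of the labelings that trace $P$.

*Backward step.* Suppose $P$ starts above level 0, and consider the gate that produces its first wire. The extensions $\omega P$ by an input wire $\omega$ of this gate all have the same scope. A legal labeling of that scope traces exactly one extension if it traces $P$, and none otherwise. Consistency of marginals gives
$$\sum_\omega\pi(\omega P)=\pi(P). \tag{4}$$

*Forward step.* Suppose $P$ ends below level $h$, and consider the gate that reads its last wire. The extensions $P\omega$ by an output wire of this gate also have a common scope. By injectivity, a legal labeling traces at most one of them, and only if it traces $P$. Hence
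$$\sum_\omega\pi(P\omega)\le\pi(P). \tag{5}$$

Let $\Pi_a$ consist of the pairs $(P,\alpha)$ in which $\alpha$ traces a full path $P$ from channel $a$ to one of the channels $q+1,\dots,q+r$. On these $r$ channels, the level-$h$ wire is open under every legal labeling. Each of these wires, viewed as a path, thus has $\pi=\lambda$. Applying (4) repeatedly shows that the full paths ending at it have total $\pi$ equal to $\lambda$. A traced full path starts on an open wire, hence on a channel of $X$. This proves the equality.

Applying (5) repeatedly from the level-0 wire of channel $a$ shows that the full paths starting there have total $\pi$ at most $\lambda$. This proves the inequality. ∎

### 5.2 The Mechanism

Tuples must be assigned to channels in a way that does not depend on the rest of the instance. Let $\mathcal P$ be the set of the first $bq(2q+1)+1$ primes. For each $p\in\mathcal P$ we use the network with $p$ channels, and assign a tuple to channel $1+(\text{its name}\bmod p)$.

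Any set of at most $2q+1$ tuples occupies distinct channels for some $p\in\mathcal P$. Indeed, the product of the absolute pairwise differences of their names is at most $2^{bq(2q+1)}$, so it has fewer than $|\mathcal P|$ prime factors.

The program $\mathrm{LP}(V,\Gamma)$ has a variable $w_u\ge0$ for each user of $V$, and minimizes $\sum_uw_u$. For every group $G$ that occurs in $V$ and every $p\in\mathcal P$, it has:

- a local distribution $\mu^{G,p}$ of mass 1;
- for each user $u$, a local distribution $\mu^{G,p,u}$ of mass at most $w_u$;
- the constraints
$$\mu^{G,p}(P,\alpha)\le\sum_{u\text{ owns }t}\mu^{G,p,u}(P,\alpha), \tag{6}$$
one for every tuple $t$ in $G$, every full path $P$ starting on the channel of $t$, and every legal $\alpha$ that gives the first wire of $P$ the value 0.

Informally, $\mu^{G,p}$ describes which channels keep a tuple after the deletions, and legality allows at most $q$ such channels. Constraint (6) says that clearing a channel requires deleting an owner of each tuple on it.

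Let $\varphi(V,\Gamma)$ be the optimum. The LP is feasible, since we may take $w_u=1$ and let every local distribution be $\mu^\varnothing$.

> **Algorithm 1:** `QuotaShiftedInverse`
>
> **Input:** an instance $V$, a function $f\in\{F_\infty,f_k\}$, and $\varepsilon,\beta,D$.
>
> 1. For $j=0,\dots,2\tau$, compute $\tilde f(V,j)=\min\{y\in[D]:\varphi(V,\Gamma_y)\le j\}$.
> 2. Run `ApproxShiftedInverse` on these values and return its output.

### 5.3 Analysis

We first bound the sensitivity of $\varphi$.

**Lemma 5.2.** *If $V$ meets $\Gamma$, then $\varphi(V,\Gamma)=0$. If $V'$ is a down neighbor of $V$, then*
$$\varphi(V',\Gamma)\le\varphi(V,\Gamma)\le\varphi(V',\Gamma)+1.$$

*Proof.* Suppose $V$ meets $\Gamma$. For each $G$ and $p$, the tuples of $G$ occupy a set $Y$ of at most $q$ channels. Set $\mu^{G,p}=\mu^Y$ and set all other variables to zero. The left side of every constraint (6) is then zero.

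Now let $V'$ be a down neighbor of $V$ with witness $u^*$. Every name in $V'$ is a name in $V$, so a solution for $V$ restricts to a solution for $V'$. This gives the first inequality.

Conversely, take an optimal solution for $V'$. For groups that occur only in $V$, set $\mu^{G,p}=\mu^\varnothing$, and set all other new variables to zero. Then increase $w_{u^*}$ by 1 and add $\mu^{G,p}$ to $\mu^{G,p,u^*}$ for all $G$ and $p$. The old constraints still hold. Every new tuple is owned by $u^*$, so its constraints hold as well. ∎

Next we recover the knapsack-cover inequalities.

**Lemma 5.3.** *Let $w$ come from a feasible solution of $\mathrm{LP}(V,\Gamma)$. Let $X$ be any set of $q+r$ tuples of $V$ in one group, with $r\ge1$. Then*
$$\sum_uw_u\min\{r,d_u(X)\}\ge r/2.$$

*Proof.* First suppose $r\le q+1$. Let $G$ be the group, and choose $p\in\mathcal P$ for which the tuples of $X$ occupy distinct channels. Identify these tuples with their channels and apply Lemma 5.1. Using (6),
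$$r=\sum_{t\in X}\mu^{G,p}(\Pi_t)\le\sum_u\ \sum_{t\in X:\ u\text{ owns }t}\mu^{G,p,u}(\Pi_t).$$
The mass of $\mu^{G,p,u}$ is at most $w_u$. The equality in Lemma 5.1 therefore bounds the inner sum by $rw_u$, and the inequality bounds it by $d_u(X)w_u$. So (3) holds in this case.

Now suppose $r>r':=q+1$. Let $X'$ be a uniformly random subset of $X$ of size $q+r'$. Then
$$\mathbf E[d_u(X')]=\frac{2q+1}{q+r}\,d_u(X)\le\frac{2r'}r\,d_u(X).$$
Apply (3) to $X'$ and take expectations. By concavity of the minimum,
$$r'\le\sum_uw_u\min\Big\{r',\frac{2r'}rd_u(X)\Big\}\le\frac{2r'}r\sum_uw_u\min\{r,d_u(X)\}.\qquad∎$$

The *excess* of a group in an instance is its number of tuples minus $q$, or 0 if that is negative.

**Lemma 5.4.** *If $\varphi(V,\Gamma)=0$, then $V$ meets $\Gamma$. Suppose $\varphi(V,\Gamma)\le j$ with $j\ge1$. Fix any family of groups, and let $E(T)$ be their total excess in $V-T$. Then for every integer $s\ge0$, there is a set $T$ of at most $s$ users with*
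$$E(T)\le e^{-s/(2j)}E(\varnothing).$$

*Proof.* The first claim follows from Lemma 5.3 with $w=0$.

For the second, let $w$ be optimal and consider any $T$. Suppose a group has excess $r>0$ in $V-T$, and let $X$ be its tuples there. Deleting one more user $u$ lowers this excess by exactly $\min\{r,d_u(X)\}$. Summing Lemma 5.3 over the family gives
$$\sum_uw_u\big(E(T)-E(T\cup\{u\})\big)\ge E(T)/2 .$$
Since $\sum_uw_u\le j$, whenever $E(T)>0$ some user satisfies $E(T\cup\{u\})\le(1-\frac1{2j})E(T)$. Start from $T=\varnothing$ and repeat this step up to $s$ times. ∎

**Theorem 5.5.** *Let $f$ be $F_\infty$ or $f_k$, let $\ell$ be arbitrary, and put $\rho_0=\lfloor4\tau\ln N\rfloor+1$. `QuotaShiftedInverse` is $\varepsilon$-DP and runs in polynomial time. With probability at least $1-\beta$, its output satisfies*
$$\min_{|T|\le\rho_0}f(V-T)\le M(V)\le f(V).$$

*Proof.* By Lemmas 5.2 and 5.4, $\varphi(V,\Gamma_y)=0$ exactly when $f(V)\le y$. Thus $\tilde f(V,j)$ is well defined and nonincreasing in $j$, and $\tilde f(V,0)=f(V)$.

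Let $V'$ be a down neighbor of $V$. By Lemma 5.2, $\varphi(V,\Gamma_y)\le j$ implies $\varphi(V',\Gamma_y)\le j$, which in turn implies $\varphi(V,\Gamma_y)\le j+1$. Taking the least such $y$ in each case gives (2). By Theorem 3.2, the mechanism is $\varepsilon$-DP, and with probability at least $1-\beta$ its output lies in $[y^*,f(V)]$, where $y^*=\tilde f(V,2\tau)$.

Apply Lemma 5.4 to all groups of $\Gamma_{y^*}$, with $j=2\tau$ and $s=\rho_0$. The remaining excess is at most $Ne^{-\rho_0/(4\tau)}<1$, so it is zero. Hence $f(V-T)\le y^*$ for some $T$ with $|T|\le\rho_0$.

For the running time, $F_\infty$ requires only the thresholds $y\le N$. For $f_k$, the LP depends on $y$ only through the set of tuples above $y$, so it suffices to try 0 and the values in $V$. If $q\ge N$, then $\varphi=0$ and no LP is built. Otherwise all primes in $\mathcal P$ are polynomial in $N$ and $b$. The LP then has polynomial size and can be solved exactly. ∎

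### 5.4 Specific Functions

It remains to express the guarantee as down neighborhood optimality. For maximum frequency, the factor $\log N$ affects only the radius.

**Theorem 5.6.** *Let $\varepsilon\le1/2$ and let $\ell$ be arbitrary. `QuotaShiftedInverse` is down neighborhood optimal with radius $O(\frac1\varepsilon\log N\log D)$. Its ratio is $O(\log D)$ for maximum frequency and $O(\log N\log D)$ for $k$-selection.*

*Proof.* Let $s=\lfloor\frac1{2\varepsilon}\rfloor$, so that $\frac1{4\varepsilon}\le s\le4\tau$. Take $y^*$ and $T$ from the preceding proof, and put $r=f(V)-y^*$. The error is at most $r$ with probability at least $2/3$. We may assume $r>0$.

*k-selection.* Delete the users of $T$ in batches of at most $s$. One batch lowers $f$ by at least $r/\lceil\rho_0/s\rceil$. Lemma 3.1 gives $r\le2\lceil\rho_0/s\rceil\,\mathcal L(V,\rho_0)$, and $\rho_0/s=O(\log N\log D)$.

*Maximum frequency.* Let $v$ be a most frequent value in $V$. Obtain $V_1$ from $V$ by deleting the tuples that have an owner in $T$ and a value other than $v$. Then $f(V_1)=f(V)$, and every value other than $v$ has frequency at most $y^*$ in $V_1$.

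Apply Lemma 5.4 to the group $\{v\}$ alone. It gives a set $T'$ of at most $s$ users whose deletion leaves this group with excess at most
$$re^{-s/(4\tau)}\le r\Big(1-\frac s{8\tau}\Big).$$
So $V_2=V_1-T'$ satisfies $f(V_1)-f(V_2)\ge rs/(8\tau)$. Both instances lie in the $(\rho_0+s)$-down neighborhood of $V$, and $d(V_1,V_2)\le s$. Lemma 3.1 gives $r\le\frac{16\tau}s\,\mathcal L(V,\rho_0+s)$, and $\tau/s=O(\log D)$. ∎

Theorems 4.1, 4.3 and 5.6, together with the $O(\ell\tau)$ bound of [10, Theorem 5.8], give Table 1.

## 6 FUTURE WORK

The exponent in our running time depends on the depth constant of the sorting network of [1], so the mechanism is far from practical. A small LP satisfying Lemmas 5.2 and 5.3 would be valuable. For maximum frequency at fixed $\varepsilon$, our bounds on the radius still differ by a factor $(\log N)^\eta$, for arbitrarily small $\eta>0$. Hardness of hitting set with optimum $O(\log n)$ and gap $\Omega(\log n)$ would close this difference. We also do not know the best ratio achievable in polynomial time at radius $O(\tau\log N)$.
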